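# Three is the best factor for junction trees with several weight budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study junction trees that must be small in several senses at once. The input is a graph with $n$ vertices, a bound $k$ on the size of a clique, and $r$ weightings of the vertices, each with its own budget. We give an algorithm of complexity $(k/\epsilon)^{O(rk^6)}n$ that either finds a junction tree exceeding no bound by more than a factor of $3+\epsilon$, or correctly reports that no junction tree meets all the bounds. The factor does not depend on $r$, and it is optimal: no algorithm of complexity $f(k,r)n^{O(1)}$ achieves $3-\epsilon$ unless FPT = W[1]. The algorithm extends to every requirement on cliques that is expressible in monadic second-order logic.

## 1 Introduction

The cost of inference with a junction tree is governed by the weight of its heaviest clique, where the weight of a vertex is the logarithm of its state space size. Becker and Geiger [BG96] approximate this weight within a constant factor. They also outline a variant, $W^*$-*Triangulate*, that controls size and weight together, and their experiments triangulate one graph under a hundred different weightings. This suggests a question. *If one junction tree meets several budgets simultaneously, how close to it can an efficient algorithm come, and must the error grow with the number of budgets?*

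The budgets have to be feasible jointly, because the separate optima may be incompatible. Consider the complete bipartite graph with $p$ vertices of weight $p^2$ on one side and $p^2$ vertices of weight 1 on the other. It has a junction tree with cliques of size $p+1$, and another with cliques of weight $2p^2$. However, every triangulation completes one of the sides, so it has a clique of size at least $p^2$ or of weight at least $p^3$.

A single budget is well understood. For size, an optimal junction tree can be found in time $2^{O(k^3)}n$ [Bo96] or $2^{O(k^2)}n^4$ [KL23], and a 2-approximation in time $2^{O(k)}n$ [Ko21]. Recent results on one weighting appear in [MPW26]. Several budgets can be handled exactly by the dynamic program of [ACP87], but in time $n^{O(k)}$. If the exponent of $n$ must be constant, the best guarantee we can derive from earlier work is about $\min\{r+1,k\}$, obtained by adding up the normalized criteria or by ignoring the weights. On the negative side, triangulating a colored graph with no color repeated in a clique is W[1]-hard [BFH94, dV23]. This excludes factors below 2.

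The closest techniques are those of Bodlaender and Kloks [BK96] and of Bojańczyk and Pilipczuk [BP22]. They rearrange an optimal junction tree so that it alternates only a bounded number of times across each separator of a known junction tree. Lanzinger, Razgon and Unterberger [LRU25] extend this method to other costs, provided that the cost of a union of two nonadjacent sets is a monotone function of their separate costs. The maximum of two weightings does not have this property.

We show that the answer to the question is 3. Any junction tree can be replaced by one of bounded alternation, each of whose cliques is covered by three of the original cliques. This statement does not mention weights, so it serves all budgets at once. We then show that every smaller factor is W[1]-hard, even when the output may have cliques of any size.

Section 2 gives the definitions. Section 3 proves the covering statement, and Section 4 turns it into an algorithm. Section 5 treats weights, Section 6 proves the lower bound, and Section 7 discusses what remains open.

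## 2 Junction Trees and Budgets

For a set $C$ of vertices, $N(C)$ is the set of its neighbors outside $C$, and $N[C]=C\cup N(C)$. We assume $k\ge 2$ throughout.

**Definition** A *junction tree* of $G=(V,E)$ is a tree with a set $B_x\subseteq V$, called a *bag*, at each node $x$. Every vertex and every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree.

Completing the bags gives a triangulation of $G$, whose cliques are the subsets of bags. It is convenient to allow bags that are not maximal cliques.

We use two standard facts freely. The nodes whose bags meet a connected set form a subtree, and pairwise intersecting subtrees have a common node (the Helly property). A vertex *occurs* on a path $\pi$ of a junction tree if it lies in a bag of $\pi$. We also need the following.

(P) *If no vertex of a connected set $Y$ occurs on $\pi$, then one bag of $\pi$ contains all the neighbors of $Y$ that occur on $\pi$.*

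This is the bag at the node of $\pi$ nearest to the subtree of $Y$.

**Definition** Let $w_1,\dots,w_r$ be nonnegative weightings of $V$. A junction tree *meets the budgets* $(k,m_1,\dots,m_r)$ if every bag $B$ satisfies $|B|\le k$ and $w_i(B)\le m_i$ for all $i$.

## 3 The Triangulation Procedure

In this section $G$ is connected, and $T$ and $S$ are two junction trees of $G$ with bags of size at most $k$. The tree $T$, with bags $B_x$, is the one we wish to imitate. The tree $S$ is one that we can compute. We assume that $S$ has maximum degree at most 3, and we give every vertex $v$ a *home* $s(v)$, a node of $S$ whose bag contains $v$. The procedure below uses $T$, so it proves existence only. Section 4 finds a suitable triangulation without knowing $T$.

**Definition** An *elimination tree* is built as follows, starting with $C=V$. Select a vertex $v\in C$, put $C_v=C$, and treat each component of $C\setminus\{v\}$ recursively. The first vertices selected in these components are the children of $v$. We write $K_v=\{v\}\cup N(C_v)$.

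The set $N(C_v)$ consists of ancestors of $v$ and includes the parent of $v$. If $u\in N(C_v)$, then $u\in N(C_{v'})$ for every $v'$ strictly between $u$ and $v$. The sets $K_v$ are the bags of a junction tree.

To *clear* a set $X$ from $C$ is to select vertices of $X$, in $C$ and in the components that arise, until no component meets $X$. Every vertex so selected satisfies $K_v\subseteq N(C)\cup X$. The sets that remain are the components of $C\setminus X$.

The elimination tree is built in rounds, as shown in Figure 1. The first call has $C=V$ and arbitrary $a,b$. Keeping a boundary within two bags and splitting it with a third is familiar from the balancing of junction trees [BH98]. The work here lies in choosing the splits so that they rarely alternate across a separator of $S$.

> **PROCEDURE Round$(C,a,b)$**
>
> **Input:** A connected set $C$ and nodes $a,b$ of $T$ with $N(C)\subseteq B_a\cup B_b$.
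>
> 1. Take the junction tree $J$ of Lemma 1, and define the set $U$ from its marked nodes.
> 2. Clear $U$ from $C$ in the order given by Lemma 2.
> 3. Sweep each component of $C\setminus U$.
> 4. Call *Round* on each set that is left, with the two nodes given by Lemma 3.

Figure 1: One round of the construction.

**Lemma 1** *Let $C$ be connected and let $G'=G[N[C]]$. There are a junction tree $J$ of $G'$, with bags $D_z$, and a map $h$ from the nodes of $J$ to those of $T$, with the following properties.*

*(a) $D_z\subseteq B_{h(z)}$, and adjacent nodes have equal or adjacent images.*

*(b) Every bag meets $C$, and adjacent bags share a vertex of $C$.*

*(c) If a connected set $C'\subseteq C$ is disjoint from $D_z$, then any two vertices of $D_z$ are joined by a path of $G'$ with no inner vertex in $N[C']$.*

**Proof:** The tree $T$ induces a triangulation of $G'$. Take a minimal triangulation contained in it, and let $J$ be a junction tree of its maximal cliques. Choose $h(z)$ with $D_z\subseteq B_{h(z)}$. For an edge $zz'$ of $J$, the set $D_z\cap D_{z'}$ lies in every bag of $T$ between $h(z)$ and $h(z')$. Subdivide the edge with one copy of this set for each intermediate node of $T$. This gives (a).

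The intersection of two adjacent maximal cliques separates $G'$, whereas no subset of $N(C)$ does. If $J$ has one node, its bag is $N[C]$. This gives (b).

For (c), first note that $D_z$ lies in a maximal clique $D$ disjoint from $C'$. Indeed, a connected set that avoids the intersection of two adjacent maximal cliques cannot meet both. We use a theorem of Bouchitté and Todinca [BT01] on maximal cliques $D$ of minimal triangulations: no component of $G'-D$ is adjacent to all of $D$, and any two nonadjacent vertices of $D$ have neighbors in a common component.

Let $Y$ be the component containing $C'$, and choose $u\in D$ with no neighbor in $Y$. Every other vertex of $D$ is joined to $u$ by an edge or through a component other than $Y$. Neither $u$ nor these components meet $N[C']$. Concatenating two such routes proves (c). $\square$

We now define $U$. For each vertex of $N(C)$, choose a node of $J$ containing it. If $N(C)=\emptyset$, choose any one node. Call these at most $2k$ nodes *terminals*, and let $\Sigma$ be the smallest subtree containing them. It has at most $2k-2$ *branching nodes*, that is, nodes of degree at least 3.

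Let $M_0$ consist of $a$, $b$, and the images under $h$ of the terminals and branching nodes of $\Sigma$. Obtain $M$ by adding the branching nodes of the smallest subtree of $T$ containing $M_0$. Then $|M|\le 8k$. A node $z$ is *marked* if $z\in\Sigma$ and $h(z)\in M$, and $U$ is the union of the bags of the marked nodes. By Lemma 1,
$$N(C)\subseteq U,\qquad U\cap C\ne\emptyset,\qquad |U|\le 8k^2 .$$

**Lemma 2** *The set $U$ can be cleared from $C$ so that each $K_v$ created is covered by three bags of $T$.*

**Proof:** For a node $x$ of $T$, put
$$L_x=(B_x\cap N(C))\ \cup\bigcup_{z\in\Sigma,\ h(z)=x}D_z .$$
Then $L_x\subseteq B_x$, $N(C)\subseteq L_a\cup L_b$, and $U=\bigcup_{x\in M}L_x$.

Give $T$ the bags $L_x$. For each component of $J-\Sigma$, attached in $J$ to a node $z\in\Sigma$, attach it to $h(z)$ instead. The resulting tree $T'$ is a junction tree of $G'$. Indeed, every bag of $J$ lies in a bag of $T'$. By Lemma 1(a), the nodes of $\Sigma$ containing a given vertex have a connected image. A vertex of $N(C)$ occupies its whole subtree of $T$, which contains that nonempty image.

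First clear $L_a\cup L_b$. From then on, each set $C_1$ that still meets $U$ comes with a node $x\in M$ such that $C_1\cap L_x=\emptyset$ and $N(C_1)\subseteq L_b\cup L_x$. Initially $x=a$.

The bags meeting $C_1$ lie in one component of $T'-x$, and this component contains nodes of $M$. Since $M$ includes its branching nodes, one of them, $y$, lies on the paths from $x$ to all the others. Clear $L_y$. The sets $K_v$ created lie in $L_b\cup L_x\cup L_y$.

If a remaining set $C_2$ still meets $U$, then $y$ separates $x$ from the bags meeting $C_2$. Hence $N(C_2)\cap L_x\subseteq L_y$, and we continue with $y$ in place of $x$. The successive nodes move away from $a$, so the process ends. $\square$

Next we describe the *sweep* of a component $C_1$ of $C\setminus U$. Delete the marked nodes from $J$, and let $J_1$ be the component that contains the bags meeting $C_1$. All leaves and branching nodes of $\Sigma$ are marked, so there are two cases. Either $J_1$ avoids $\Sigma$ and has one marked neighbor, or $J_1\cap\Sigma$ is a path and $J_1$ has two marked neighbors $z,z'$. In both cases the bags of the marked neighbors cover $N(C_1)$. In the first case the sweep does nothing and leaves $C_1$.

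For the second case, define the *span* of a node $y$ of $J$ to be the smallest subtree of $S$ containing all nodes whose bags meet $D_y\cap C$. Adjacent nodes have intersecting spans by Lemma 1(b). Put $z_0=z$, and let $z_{i+1}$ be the last node on the path from $z$ to $z'$ whose span intersects that of $z_i$. The sequence advances until it reaches $z_p=z'$. Two of its members have intersecting spans exactly when they are consecutive.

The sweep has steps $i=1,\dots,p-1$, and step $i$ clears $D_{z_i}$. The bags meeting a remaining set lie in one component of $J-z_i$. If this component contains $z_p$, the set is passed to the next step, provided there is one. Otherwise the set is left.

The *guards* of $C_1$ are the nodes of $\Sigma$ outside $J_1$ and, in the second case, also $z_0,\dots,z_p$. Every marked node is a guard. Any two guards are linked by a chain of guards in which consecutive spans intersect.

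**Lemma 3** *Each $K_v$ created in the sweep is covered by three bags of $T$. If $C'$ is left by the sweep, then $N(C')$ is covered by two bags of $T$, and $C'$ avoids the bags of all guards.*

**Proof:** The bags outside $J_1$ avoid $C_1$, so only the second case needs an argument. We maintain that a set entering step $i$ avoids $D_{z_0},\dots,D_{z_{i-1}}$ and has its neighbors in $D_{z_{i-1}}\cup D_{z_p}$. The sets $K_v$ of that step then lie in $D_{z_{i-1}}\cup D_{z_i}\cup D_{z_p}$.

Let $C'$ remain after step $i$. If its bags are on the side of $z_p$, then $z_i$ separates them from $z_{i-1}$, so $N(C')\subseteq D_{z_i}\cup D_{z_p}$. This is the invariant for step $i+1$, and it proves the claim when $i=p-1$. Otherwise $z_i$ separates its bags from $z_{i+1},\dots,z_p$. Then $C'$ avoids the bags of these nodes, and $N(C')\subseteq D_{z_{i-1}}\cup D_{z_i}$. Lemma 1(a) completes the proof. $\square$

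Each round selects a vertex, so the procedure terminates. To measure alternation, fix an edge $e$ of $S$ and let $Z$ be the intersection of the bags at its ends. Every vertex outside $Z$ appears on only one side of $e$, and we call it *left* or *right* accordingly. No edge of $G$ joins a left vertex to a right one. A *switch* is a parent and a child in the elimination tree, one left and one right.

**Lemma 4** *Every path from the root to a leaf of the elimination tree has at most $36k^3$ switches.*

**Proof:** Charge a switch to the round that selects its child. We bound the number of switches in a round, and then the number of rounds with a switch.

Clearing $U$ accounts for at most $8k^2$ switches, and the first selection of the sweep for at most one. Consider any other switch $(u,v)$, with $v$ selected in step $i$. Either $u$ is selected in the same step, or $u$ is a neighbor of the set entering that step. Since $u\notin U$, both vertices lie in $(D_{z_{i-1}}\cup D_{z_i})\cap C$. The spans of $z_{i-1}$ and $z_i$ intersect, so one of them contains $e$. At most two members of the sequence have $e$ in their spans, and they are consecutive. Thus at most three steps are involved, each with at most $k$ selections. The round has at most $8k^2+1+3k\le 12k^2$ switches.

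Now let $\Phi(C)=|Z\cap C|+|Z\cap N[C]|$. This number is at most $2k$ and never increases along the path. Suppose a round leads from $C$ to $C'$ with $\Phi(C')=\Phi(C)$. Then
$$Z\cap C\subseteq C'\qquad\text{and}\qquad Z\cap N[C]\subseteq N[C'].$$
We claim that this round has no switch.

Let $y$ be a guard. Its bag avoids $C'$, so $D_y\cap C$ avoids $Z$. Moreover, $D_y$ cannot contain both a left and a right vertex. Every path of $G'$ between them would have an inner vertex in $Z\cap N[C]\subseteq N[C']$, contrary to Lemma 1(c). Hence the span of $y$ lies on one side of $e$, and $D_y$ has no vertex of the other side.

The guards are linked by intersecting spans, so this side is the same for all of them. Their bags contain all vertices selected on our path in this round. They also contain $N(C)$, which includes the parent of the first such vertex. This proves the claim.

Allowing for the last round, at most $2k+1\le 3k$ rounds have a switch. $\square$

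For a vertex $u$, let $R_u$ be the smallest subtree of $S$ that contains every node whose bag contains $u$, and the home of every $v$ with $u\in K_v$.

**Theorem 5** *There is an elimination tree in which every $K_v$ is covered by three bags of $T$, and every node of $S$ lies in at most $c=352k^5$ of the subtrees $R_u$.*

**Proof:** Take the tree constructed above. The first claim follows from Lemmas 2 and 3.

Fix $e$ and $Z$ as before. Say that $u\notin Z$ is *exported across $e$* if $u\in K_v$ for some $v$ whose home is on the other side of $e$. The vertices $v\in Z$ account for at most $3k^2$ exported vertices.

Suppose $v\notin Z$. The connected set $C_v\cup\{u\}$ has a left and a right vertex, so $C_v$ contains some $y\in Z$. Take the path from the root to $y$, delete its vertices in $Z$, and split the rest into maximal runs of one side. By Lemma 4 there are at most $36k^3+k+1\le 38k^3$ runs. Let $v'$ be the first vertex of the run containing $v$. The ancestor $u$ of $v$ precedes this run, so $u\in K_{v'}$. Consequently, at most $3k^2+k\cdot 38k^3\cdot 3k\le 117k^5$ vertices are exported across $e$.

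If a node lies in $R_u$, then $u$ is in its bag or is exported across one of its at most three edges. This gives the bound $k+351k^5\le c$. $\square$

## 4 Implementation and Complexity

By Theorem 5, the triangulation can be described by a bounded amount of information at each node of $S$. The idea of describing an elimination tree by subtrees of bounded overlap is due to [BP22]. We use a version in which every condition is local.

Suppose the vertices have $q$ colors. We are given a family of *admissible* multisets of at most $k$ colors, closed under taking submultisets. A set of vertices is admissible if its multiset of colors is.

**Definition** A *scheme* gives each node of $S$ an ordered list of at most $c$ *tokens*, and assigns distinct tokens to the vertices of its bag. Each token has a color, fewer than $3k$ *upper neighbors* among the earlier tokens of the list, and a *pointer*. The pointer is an edge of $S$ at that node or the word "home". Each edge of $S$ carries a partial matching between the tokens at its ends. The following must hold.

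1. Tokens assigned to the same vertex at adjacent nodes are matched. The matchings preserve colors, order and the upper neighbor relation, in both directions.
2. Of two matched tokens, exactly one points along their edge. A token that points along an edge is matched across it, and so are all its upper neighbors.
3. A token points home exactly when it is assigned to a vertex $v$ at $s(v)$. Such a token has the color of $v$. Of any two of its upper neighbors, one is an upper neighbor of the other. The colors of the token and its upper neighbors can be split into three admissible multisets.
4. If two vertices of a bag are adjacent in $G$, the token of one is an upper neighbor of the token of the other.

**Lemma 6** *If a connected graph $G$ has a junction tree with admissible bags, then a scheme exists. Every scheme yields a triangulation of $G$ in which each clique is a union of three admissible sets.*

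**Proof:** For the first claim, apply Theorem 5. At a node $s$, create a token for each $v$ with $s\in R_v$. List the tokens according to one fixed order of $V$ in which ancestors come first. Give the token of $v$ the color of $v$, point it toward $s(v)$, and let its upper neighbors be the tokens of vertices in $N(C_v)$. Match tokens of the same vertex. If $u\in N(C_v)$, then $R_u$ contains $s(v)$, which gives condition 2. The other conditions follow from the properties of elimination trees and from the covering of $K_v$.

For the second claim, the matchings link the tokens into trees, each with at most one token per node of $S$. By condition 2, the edges of such a tree correspond bijectively to its tokens that do not point home. So each tree has exactly one home token, and we identify the tree with that vertex. All tokens assigned to $v$ belong to the tree of $v$.

The lists at adjacent nodes agree on the order of their common vertices. Merging them one node at a time gives a linear order of $V$ that extends them all.

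Let $up(v)$ be the set of upper neighbors of $v$ at its home. If $u$ is an upper neighbor of $v$ at any node, then following the pointers of $v$ shows that $u\in up(v)$. Join each $v$ to $up(v)$. The resulting graph contains $G$ by condition 4. The earlier neighbors of $v$ are exactly $up(v)$, and they form a clique by condition 3. Hence the graph is chordal and each clique lies in some $\{v\}\cup up(v)$. Condition 3 gives the three admissible sets. $\square$

**Theorem 7** *There is an algorithm of complexity $(kq)^{O(k^6)}n$ that either finds a junction tree in which every bag is a union of three admissible sets, or correctly reports that no junction tree has only admissible bags.*

**Proof:** Treat each component separately. In time $2^{O(k^3)}n$, the algorithm of [Bo96] finds a junction tree with bags of size at most $k$ or shows that none exists. In the latter case, report failure. Otherwise, duplicate nodes to obtain a tree $S$ with $O(n)$ nodes and maximum degree at most 3.

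A token has at most $4q(c+1)^{3k}$ descriptions. Since $c=O(k^5)$, a scheme has $(kq)^{O(k^6)}$ possibilities at each node or edge. Every condition involves one node, or one edge and its ends. Dynamic programming from the leaves of $S$ therefore finds a scheme, if there is one, within the stated time. Apply Lemma 6. $\square$

For example, if a $k$-colored graph can be triangulated with no color repeated in a clique, we find in time $f(k)n$ a triangulation with at most three vertices of each color in a clique. The requirement on bags may also depend on the graph itself.

**Corollary 8** *Let $\varphi(X)$ be a monadic second-order formula, and call a set good if it satisfies $\varphi$ and has size at most $k$. For connected $G$, one can in time $f(k,\varphi)n$ either find a junction tree whose bags are each covered by three good sets, or correctly report that no junction tree has only good bags.*

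**Proof:** Compute $S$ as above, and number the vertices from $1$ to $k$ so that the numbers in each bag are distinct. A scheme without colors is then a labeling of $S$ over an alphabet depending only on $k$. The structure formed by $G$, $S$ and the bag and home relations has treewidth $O(k)$. The relation $u\in up(v)$ is monadic second-order definable in it, by reachability along the matchings. Replace the last part of condition 3 by the requirement that three good sets cover each $\{v\}\cup up(v)$. The proof of Lemma 6 is unchanged. A labeling satisfying a fixed monadic second-order formula on a structure of bounded treewidth can be found in linear time [ALS91]. $\square$

## 5 The Weighted Problem

Weights are turned into colors by rounding. We count arithmetic operations at unit cost.

**Theorem 9** *Let $r\ge1$, $m_i>0$ and $0<\epsilon\le1$. There is an algorithm of complexity $(k/\epsilon)^{O(rk^6)}n$ that either finds a junction tree meeting the budgets $(3k,(3+\epsilon)m_1,\dots,(3+\epsilon)m_r)$, or correctly reports that none meets $(k,m_1,\dots,m_r)$.*

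**Proof:** Report failure if some $w_i(v)>m_i$. Otherwise, color $v$ with the vector whose $i$-th entry is $\lfloor 3k\,w_i(v)/(\epsilon m_i)\rfloor$. There are at most $(3k/\epsilon+1)^r$ colors. Call a multiset of at most $k$ colors admissible if every entry of its sum is at most $3k/\epsilon$.

A bag that meets the budgets is admissible. A union of three admissible sets has at most $3k$ vertices, and its $i$-th weight is at most
$$\Big(\frac{9k}{\epsilon}+3k\Big)\frac{\epsilon m_i}{3k}=(3+\epsilon)m_i .$$
Apply Theorem 7. $\square$

## 6 The Lower Bound

We reduce from LONGEST COMMON SUBSEQUENCE: given $t$ nonempty strings and $\ell\ge1$, do the strings have a common subsequence of length $\ell$? Over a fixed alphabet, this problem is W[1]-hard with parameter $t$ [Pi03]. Its use for colored triangulation problems goes back to [BFH94].

We encode the instance twice. The first encoding is a gadget that, on a negative instance, forces two conflicting vertices into a bag. The second is built from copies of this gadget and forces three. Both use the following description of the instance.

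There are $t+1$ *tracks*, each a sequence of labeled *cells*. Every track begins with a cell labeled *rest*. The track of a string continues, for each of its letters $\gamma$, with
$$side_\gamma,\ side_\gamma,\ side_\gamma,\ core_\gamma,\ side_\gamma,\ side_\gamma,\ side_\gamma,\ rest.$$
The remaining track, the *clock*, continues with $\ell$ repetitions of
$$read,\ read,\ read,\ rest,\ wait,\ wait,\ wait,\ rest.$$
Two cells on different tracks *clash* in three cases: their labels carry different letters; one is *read* and the other is *rest* or a *side*; or one is *wait* and the other is a *core*.

**Definition** A *schedule* moves a marker along each track from its first cell to its last, advancing one marker by one cell at a time, so that the occupied cells never clash.

**Definition** A *layout* on a directed path $\pi$ gives each cell a nonempty subpath, its *interval*. On each track, the first interval contains the first node of $\pi$, the last contains the last node, and two cells have intersecting intervals exactly when they are consecutive. A *jam* consists of three consecutive cells with the same label and a subpath meeting the intervals of the first and third, such that every node of the subpath lies in the interval of a cell that clashes with them.

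In a layout, the intervals of each track cover $\pi$, and intervals of nonconsecutive cells appear in the order of the cells.

**Lemma 10** *If the instance is positive, there is a schedule. If it is negative, every layout has a jam.*

**Proof:** Given a common subsequence, do the following for each of its letters. Advance the strings, one at a time, to the *rest* preceding the matched letter, and then one at a time to its *core*. Move the clock through *read* to *rest*, the strings to their next *rest*, and the clock through *wait* to *rest*. At the end, finish the strings one at a time. This is a schedule.

Conversely, take a layout with no jam. For each triple of equal labels on the clock, the middle interval has a node that lies in no interval of a clashing cell. We obtain nodes $\rho_1<\omega_1<\dots<\rho_\ell<\omega_\ell$, where $\rho_j$ comes from *read* and $\omega_j$ from *wait*. Each string has a core whose interval contains $\rho_j$, and no core has $\omega_j$ in its interval. So the cores at $\rho_1,\dots,\rho_\ell$ occupy increasing positions of each string.

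Suppose two strings have cores with different letters at $\rho_j$. On each of the two tracks, take the third cell after the core, and let $f$ and $f'$ be the first nodes of their intervals. Say $f\le f'$. The subpath from $\rho_j$ to $f$ meets the intervals of all three side cells after the first core. It is covered by the intervals of the second core and the three side cells after it. This is a jam. Hence the letters agree, and they form a common subsequence. $\square$

**The gadget $Q$.** For a track with $N$ cells, take vertices $u_1,\dots,u_{2N}$ and join two of them when their subscripts differ by 1 or 2. Cell $p$ consists of $u_{2p-1}$ and $u_{2p}$. Add a vertex $a$ joined to all vertices of first cells, and a vertex $b$ joined to all vertices of last cells.

The color of $u_j$ records its track, its label, $j\bmod 3$, and whether its cell is first, last or neither. The vertices $a$ and $b$ have colors of their own. We define a symmetric *conflict* relation on colors, and hence on vertices:

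- on one track, equal residues conflict;
- on different tracks, clashing labels conflict;
- $a$ conflicts with everything outside first cells, and $b$ with everything outside last cells.

Every color conflicts with itself. A bag is *conflict-free* if no two distinct vertices in it conflict.

**Lemma 11** *If the instance is positive, $Q$ has a junction tree that is a path from $\{a\}$ to $\{b\}$, with conflict-free bags of size at most $2t+3$. If it is negative, then in any junction tree of a graph containing $Q$, every path $\pi$ from a bag containing $a$ to a bag containing $b$ has a bag with two conflicting vertices of $Q$.*

**Proof:** In the positive case, start with $\{a\}$, followed by $a$ together with all first cells, and then follow a schedule. For a move from cell $p$ to cell $p+1$, use $\{u_{2p-1},u_{2p},u_{2p+1}\}$ and then $\{u_{2p},u_{2p+1},u_{2p+2}\}$, each together with the occupied cells of the other tracks. Finish with $b$ together with all last cells, followed by $\{b\}$.

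In the negative case, suppose $\pi$ has no such bag. We first show that every vertex of $Q$ occurs on $\pi$. Otherwise, let $Y$ be a component of the vertices of one track that do not occur, with smallest subscript $i$ and largest subscript $j$. By (P), its neighbors in $Q$ share a bag of $\pi$. If $i\ge3$ and $j\le 2N-2$, they include four vertices of the track, two of which have equal residues. If $i\le2$, they include $a$ and one of $u_{j+2}$ and $b$, again a conflict. The case $j\ge 2N-1$ is symmetric.

By the Helly property, every edge of $Q$ now lies in a bag of $\pi$. On one track, sharing a bag of $\pi$ defines a chordal graph with no clique of size 4. Such a graph on $2N$ vertices has at most $4N-3$ edges, and the track already has that many. Thus two cells of a track meet a common bag of $\pi$ exactly when they are consecutive.

Restrict $\pi$ to the part from the last bag containing $a$ to the first bag containing $b$. Give each cell the nodes whose bags meet it. The vertex $a$ shares a bag with every first cell and with no other cell, and similarly for $b$, so this is a layout. By Lemma 10 it has a jam. Hence two clashing cells meet one bag, a contradiction. $\square$

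**The graph $G$.** Take the $t+1$ tracks again, and replace each cell by four copies of $Q$. From now on, tracks and cells refer to this outer structure. Number the copies along each track, and call the number of a copy the *index* of its vertices. Join vertex $b$ of copy $j$ to vertex $a$ of copy $j+1$. Finally, make a clique of the $t+1$ initial vertices $a$, and another of the $t+1$ final vertices $b$.

The color of a vertex records its track, the label of its cell, its index modulo 13, and its color in $Q$. There are $O(t^2)$ colors. Conflicts are defined as follows:

- on different tracks, clashing labels conflict;
- on one track with equal residues, the conflicts are those of $Q$;
- on one track with different residues, all pairs conflict, except $b$ with residue $j$ and $a$ with residue $j+1$.

Again every color conflicts with itself. Two nonadjacent vertices of one track conflict whenever their indices differ by at least 1 and at most 11.

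For the next two lemmas, assume that the instance is negative and fix a junction tree of $G$.

**Lemma 12** *Let $u,v$ lie on one track, with indices $i,j$ such that $2\le j-i\le 11$. Every path $\pi$ from a bag containing $u$ to a bag containing $v$ has a bag with two conflicting vertices of that track, both with indices in $[i,j]$.*

**Proof:** If $a$ and $b$ of copy $i+1$ both occur on $\pi$, apply Lemma 11. Otherwise let $g$ be one that does not occur. Take a path from $u$ to $v$ within the track. It passes through $g$. Let $Y$ be its maximal subpath containing $g$ with no vertex occurring on $\pi$. By (P), the vertices just before and just after $Y$ share a bag of $\pi$. They lie on opposite sides of the cut vertex $g$, so they are nonadjacent and have different indices. Hence they conflict. $\square$

**Lemma 13** *Some bag contains three pairwise conflicting vertices.*

**Proof:** Suppose not. We first show that two vertices of one track cannot share a bag if their indices differ by at least 5.

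We use a consequence of chordality. If the ends of a path with at least two edges share a bag, then some inner vertex lies in one bag with both ends. Indeed, among the cycles of the triangulation on these vertices that use the edge between the ends, a shortest one is a triangle.

Take a shortest path $P$ within a track whose ends $u,v$ share a bag and have indices $i,j$ with $j-i\ge5$. Indices do not decrease along $P$. Some inner vertex shares a bag with both ends, so minimality gives $j-i\le 8$.

Choose $u',v'$ on $P$ that share a bag, have indices at most $i+1$ and at least $j-1$ respectively, and are as close as possible on $P$. Some vertex $g$ between them lies in one bag with both. By the choice of the pair, its index lies in $[i+2,j-2]$. Since $j-i\ge5$, this index is at most $j-3$ or at least $i+3$. The cases are symmetric, so assume the first.

Consider the path from a bag containing $u,v$ to a bag containing $g,v'$. By Lemma 12 applied to $u$ and $g$, one of its bags has a conflicting pair with indices in $[i,j-3]$. That bag also meets the part of $P$ from $v'$ to $v$, in a vertex of index $j-1$ or $j$. This vertex conflicts with both members of the pair, a contradiction.

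Thus nonconsecutive cells of a track never meet a common bag. Let $\pi$ run from a bag containing the initial clique to a bag containing the final clique. For a cell $p$ that is not last on its track, consider the subtree of bags meeting cells up to $p$, and the subtree of bags meeting later cells. These two subtrees and $\pi$ intersect pairwise, so they have a common node. Its bag must meet cells $p$ and $p+1$. Giving each cell the nodes of $\pi$ whose bags meet it therefore defines a layout.

By Lemma 10 this layout has a jam. Indices in the first and third cells of the jam differ by at least 5 and at most 11. By Lemma 12, some bag of its subpath has a conflicting pair within its three cells. The same bag has a vertex of a clashing cell, which conflicts with both. This is a contradiction. $\square$

**Theorem 14** *For every fixed $\epsilon>0$, it is W[1]-hard, with parameter $k+r$, to distinguish between the following cases:*

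*(i) some junction tree meets the budgets $(k,m,\dots,m)$;*

*(ii) every junction tree has a bag $B$ with $w_i(B)>(3-\epsilon)m$ for some $i$.*

**Proof:** Construct $G$ as above, in polynomial time. Put $k=3t+3$, $\lambda=\lceil 3k/\epsilon\rceil$ and $m=k+\lambda$. For each set $\Delta$ of at most three pairwise conflicting colors, create a weighting that gives $\lambda+1$ to the vertices with a color in $\Delta$ and $1$ to all others. Then $r=O(t^6)$.

Suppose the instance is positive. We build a junction tree that is a path, starting with the initial clique. To *traverse* a cell, run through the paths of Lemma 11 for its four copies, inserting a bag $\{b,a\}$ for each joining edge that enters one of them. Throughout, add the current vertex of every other track. Traverse the first cells one at a time. Then follow a schedule, traversing each cell when its marker enters it. The last bag is the final clique.

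All these bags are conflict-free and have size at most $(2t+3)+t=k$. Each has at most one vertex with a color in a given $\Delta$, so (i) holds.

If the instance is negative, Lemma 13 gives a bag and a weighting of weight at least $3\lambda+3>(3-\epsilon)m$. So (ii) holds. $\square$

An algorithm as in Theorem 9 with factor $3-\epsilon$ would have to succeed in case (i) and fail in case (ii). Hence none has complexity $f(k,r)n^{O(1)}$ unless FPT = W[1]. Taking the conflict-free sets of size at most $k$ as admissible shows, under the same assumption, that "three" cannot be replaced by "two" in Theorem 7.

## 7 Discussion

When $k$ and $r$ are parameters, the threshold for approximating several budgets is exactly 3. The upper bound uses no property of the budgets beyond the fact that a union of three sets costs at most three times as much. The lower bound needs only two different state space sizes.

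Two questions remain. First, the lower bound lets the number of weightings grow with $k$, and we have not determined the threshold for a fixed $r$. For size and a single weighting, adding the two normalized criteria already gives a factor of $2+\epsilon$. Second, our algorithm is linear in $n$, but its dependence on $k$ makes it impractical. We do not know whether a factor independent of $r$ can be achieved in time $2^{O(k)}f(r)n^{O(1)}$, which would match the dependence on $k$ in [BG96].
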